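# The Optimal Stability Exponent of BS Discontinuous Transmission Control in Interference-Limited Poisson Downlink Coordinated MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far base station discontinuous transmission (BS-DTX) control can reduce the fraction of unstable queues in the coordinated MIMO model of Cui, Lau and Wu. The network is static, Poisson and noise-free, with one uniformly placed user per cell, Rayleigh fading and a fixed decoding threshold. Each BS has $N_t$ antennas and zero-forces within a cluster of at most $N_t$ BSs. We optimize over all rules for muting and clustering that do not use the current channel state information (CSI). At arrival rate $\lambda$, the optimal unstable fraction is $\exp(-(2+o(1))n\log n)$, where $n=(1-\lambda)S/\lambda$ and $S$ is the explicit sum throughput of a symmetric network. This holds as $\lambda\to0$, and also as $N_t\to\infty$ with $\lambda\le\lambda_0<1/2$. The randomized policy of Cui, Lau and Wu, with the dummy packets used in their analysis, attains $\exp(-\Theta(n))$. At any fixed load above $1/2$, the logarithmic gain disappears for every policy in our class. Finally, for one antenna and $\lambda\to0$, we show that access to the current CSI multiplies the optimal exponent by a further $\Theta(\log(1/\lambda))$, and we find the constant.

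## I. Introduction

BS-DTX and coordinated beamforming control inter-cell interference without sharing payload data. Cui, Lau and Wu [1] combine them on two timescales: the beamformers follow the CSI, while the on/off decisions use only the data and energy queues. Their stability analysis [1, Sec. VI] places the BSs according to a Poisson point process (PPP), with one mobile station (MS) per cell. It optimizes a randomized policy in which backlogged BSs transmit with a common probability. The resulting conditions are sufficient only, and they average over the positions of the interferers.

When positions are static, the relevant quantity is the fraction of unstable queues. Zhong et al. [2] study it for random access in bipolar networks. Yang and Quek [3] study it for downlinks in which every backlogged BS transmits. In related work, Huang and Andrews [4] derive outage exponents for coordinated beamforming, and Vaze and Iyer [5] bound the mean retransmission delay under local strategies and coordination of bounded size. Jung et al. [6] analyze coordinated scheduling for users at Voronoi vertices. Feng et al. [7] obtain guarantees for all users when the BSs have a minimum spacing.

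However, these works do not minimize the unstable fraction over all BS-DTX policies. To our knowledge, its optimal order was not known. There are three obstacles.

- **Arbitrary Control:** A controller can rescue an isolated weak link by occasionally silencing its neighbors. A converse must exhibit many weak links that obstruct one another.
- **Rare Geometry at Many Scales:** Weak links arise near large holes and near dense groups of BSs. A matching policy must handle every such configuration that is likelier than the one in the converse.
- **Exact Constants:** Time sharing between weak and ordinary links must lose only a vanishing fraction of the throughput.

In this paper, we show that the bottleneck is a ring of about $n$ nearly cocircular BSs whose MSs lie near the center. Such rings have probability $n^{-(2+o(1))n}$, and no policy stabilizes both the ring and its surroundings. We then construct a policy with the same exponent. The theorem covers light load, and large arrays at loads bounded below $1/2$, in the noise-free model of Section II. For fixed $N_t$, it implies that the largest load at which all queues among about $B$ BSs can be stabilized is $(2S+o(1))\log\log B/\log B$.

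The order $n^{-2n}$ is known from random points in convex position [8] and from Poisson cells with many sides [9], [10]. Our annulus construction and our count of concave chains adapt the ideas behind those results. The new steps are the reduction of optimal scheduling to this geometry and the control of all scales at once.

## II. System Models

### A. Network Architecture

**Assumption 1 (BS and MS Locations).** The BSs form a PPP $\Phi$ of density one in $\mathbb R^2$. Given $\Phi$, the MS $u_x$ of BS $x$ is uniform in the Voronoi cell $V_x$, independently over $x$ (the type I process of [11]). Positions do not change. ∎

Fix a path loss exponent $\alpha>2$, and set

$$r_x=|u_x-x|,\qquad g_{yx}=\left(\frac{r_x}{|u_x-y|}\right)^\alpha,\qquad W_x=\sum_{y\ne x}g_{yx}.$$

Since $x$ is the BS nearest to $u_x$, we have $|y-x|\le2|u_x-y|$. Hence

$$g_{yx}\le\min\{1,(2r_x/|y-x|)^\alpha\}.\tag{1}$$

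We write $\mathbb D(z,r)$ for the disc with center $z$ and radius $r$. Logarithms are natural. The positive constants $c,C$ may change between lines and depend only on parameters held fixed.

### B. Physical Layer Model

**Assumption 2 (Transmission).** Channel entries are $\mathcal{CN}(0,1)$, independent over antennas, links and slots. Active BSs use equal power and are partitioned into clusters of size at most $N_t$. As in [1], each active BS maximizes its signal subject to nulling the MSs of the other active BSs in its cluster. There is no noise. A transmission succeeds when its signal-to-interference ratio is at least a fixed $\delta>0$. ∎

Let $\Gamma_a$ denote a sum of $a$ independent unit exponentials, with $\Gamma_0=0$. Suppose that the cluster of an active BS $x$ has $m$ active members. Its signal is a Gaussian vector projected onto $N_t-m+1$ dimensions, and the beamformers of other clusters are independent of the channels to $u_x$. Its success probability is therefore

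$$\Pr\Big[\Gamma_{N_t-m+1}\ge\delta\sum_y g_{yx}h_{yx}\Big].\tag{2}$$

The sum is over active BSs outside the cluster, and the $h_{yx}$ are unit exponentials, independent of each other and of the signal.

We use two consequences of (2). First, suppose that $J$ other active BSs have $g_{yx}\ge6^{-\alpha}$. Chernoff's bound gives

$$\Pr[\text{success}]\le2^{N_t}(1+\delta6^{-\alpha}/2)^{-(J-N_t)}\le e^{CN_t-cJ}.\tag{3}$$

Second, suppose that $m=1$ and that the sum in (2) has mean at most $\bar I$. The bound $\Pr[\Gamma_{N_t}\le sN_t]\le es$ and Markov's inequality give

$$\Pr[\text{failure}]\le\inf_{s>0}\Big(es+\frac{\delta\bar I}{sN_t}\Big)=2\sqrt{e\delta\bar I/N_t}.\tag{4}$$

### C. Source Model and Queue Dynamics

Each BS has an infinite, initially empty buffer. A packet arrives at the end of each slot with probability $\lambda$, independently of everything else. A successful transmission removes one packet if there is one. A BS with an empty buffer may send a dummy packet.

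Queue $x$ is *stable* if $\mathbb E[Q_x(t)\mid\text{positions}]/t\to0$. Since $Q_x(t)\le t$, this is implied by the existence of a limiting distribution, which is the criterion in [1]. The queues stabilized by Algorithm 1 below meet both criteria.

### D. BS-DTX Control Policy

**Definition 1 (Two-Timescale Policy).** In each slot, a policy $\Omega$ selects the active BSs and their clusters. It may use all positions, the entire past, energy states and randomization. Its decision is independent of the current CSI and of future arrivals and channels. ∎

With one MS per cell, the on/off decision determines the user scheduling. Thus Definition 1 includes the policies of [1]. We impose no energy budget, so our converses hold for every battery size and grid power constraint.

## III. Problem Formulation and Optimal Solution

### A. Problem Formulation

**Problem 1 (Stability-Optimal Control).** Let

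$$\varepsilon(\Omega)=\limsup_{L\to\infty}L^{-2}\,\mathbb E\big[\#\{x\in\Phi\cap[0,L]^2:\ x\text{ is unstable}\}\big].$$

Find the optimal *stability exponent* $\mathcal E^*=-\log\inf_\Omega\varepsilon(\Omega)$. ∎

We consider two regimes, with $\alpha$ and $\delta$ fixed:

- **(L)** $N_t$ is fixed and $\lambda\to0$.
- **(M)** $N_t\to\infty$ and $0<\lambda\le\lambda_0$, where $\lambda_0<1/2$ is fixed.

### B. Reduction to a Symmetric Network

**Definition 2 (Symmetric Throughput).** A *pattern* is a list of integers $m_1,\dots,m_j\in[1,N_t]$. Its *size* is $k=\sum_i m_i$, and its *value* is

$$\sum_{i=1}^j m_i\Pr\big[\Gamma_{N_t-m_i+1}\ge\delta\,\Gamma'_{k-m_i}\big],$$

where the two Gamma variables are independent. Let $S=S(N_t,\delta)$ be the supremum of these values. ∎

Thus $S$ is the best sum throughput when all path gains are equal. For example, $S(1,\delta)=\max_{k\ge1}k(1+\delta)^{-(k-1)}$.

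**Lemma 1 (Properties of $S$).** The supremum is attained and is continuous in $\delta$. Moreover, $N_t\le S\le CN_t$, and $S/N_t\to\max\{1,1/\delta\}$ as $N_t\to\infty$. In this limit, there are patterns whose size and value are both $(1+o(1))S$.

*Proof:* See Appendix A. ∎

### C. Optimal Stability Exponent

**Theorem 1 (Optimal Two-Timescale Control).** Under Assumptions 1 and 2, in both (L) and (M),

$$\boxed{\ \mathcal E^*=(2+o(1))\,n\log n,\qquad n=\frac{(1-\lambda)\,S(N_t,\delta)}{\lambda}.\ }$$

**Corollary 1 (Stabilizing a Large Region).** Fix $N_t$. Let $\lambda_B^*$ be the supremum of the loads at which a two-timescale policy stabilizes every BS in a given square of area $B$. Then, as $B\to\infty$,

$$\lambda_B^*\,\frac{\log B}{\log\log B}\longrightarrow2S(N_t,\delta)\quad\text{in probability}.$$

*Proof:* Both statements are proved in Appendix E, using Section IV. ∎

**Remark 1 (Interpretation of Theorem 1).** The BSs surrounding a ring occupy a fraction $\lambda$ of the time. In the remaining time, the ring delivers about $S$ packets per slot at best. It can therefore support about $n$ queues. The path loss exponent does not enter the leading term.

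## IV. Bottleneck Geometry and an Asymptotically Optimal Policy

### A. Probability of a Bottleneck

**Lemma 2 (Rings).** Let $0<\theta\le1/4$ and $\gamma_\theta=((1-\theta)/(1+2\theta))^\alpha$. Let $k\ge2$ and $K\ge100$ be integers, and put $R=\sqrt K$. There is an event $F$ with

$$\Pr[F]\ge e^{-CK}\big(c\,\theta^3K/k^3\big)^k$$

on which $\mathbb D(0,4R)$ contains $k$ *ring* BSs and $K$ further *outer* BSs. For each ring BS $x$, we have $g_{yx}\ge\gamma_\theta$ for ring $y$, and $g_{yx}\ge6^{-\alpha}$ for outer $y$. Translates of $F$ with centers more than $16R$ apart are independent.

*Proof:* See Appendix B. ∎

Call $x$ *$N$-heavy* if $W_x>N/\log^2N$, and *light* otherwise. The next lemma shows that, to first order in the exponent, no arrangement of heavy links is likelier than a ring.

**Lemma 3 (Concentrations of Heavy Links).** For large integers $N$,

$$\Pr\big[\mathbb D(0,N^4)\text{ contains at least }N\ N\text{-heavy BSs}\big]\le e^{-2N\log N+CN\log\log N}.$$

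This holds for every rule that places each MS in its own cell.

*Proof:* See Appendix C. ∎

**Lemma 4 (Single Links).** For the typical BS, $\Pr[r_x>R]\le6e^{-\pi R^2/6}$ and $\Pr[W_x>w]\le7e^{-cw}$.

*Proof:* See Appendix D. ∎

### B. Grouped BS-DTX Policy

Fix a small $\eta>0$, and set

$$N=\lfloor(1-4\eta)n\rfloor,\qquad\beta=(1+\eta)\lambda+\eta,\qquad p=(1+\eta)\lambda/\beta.$$

Choose an optimal pattern in (L), or a pattern from the last statement of Lemma 1 in (M). Its size $k$ is eventually at most $N$. In (M), this follows from $(1-\lambda_0)/\lambda_0>1$ when $\eta$ is small.

**Algorithm 1 (Grouped BS-DTX).**

- **Step 1 [Grouping]:** Join two $N$-heavy BSs if their distance is at most $N^2$. The connected components are the *groups*.
- **Step 2 [Admission]:** Permanently silence all groups with at least $N$ members, and all BSs with $r_x>\sqrt N\log N$. Pad each remaining group to $N$ members with placeholders that never transmit.
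- **Step 3 [Light Slots]:** A common coin declares each slot light with probability $\beta$. In such a slot, each admitted light BS transmits independently with probability $p$, in a cluster of its own. Heavy BSs are silent.
- **Step 4 [Heavy Slots]:** In the other slots, light BSs are silent. Each group independently assigns the $k$ positions of the pattern to distinct, uniformly random members. These transmit in the clusters given by the pattern.

A selected BS with an empty queue sends a dummy packet.

**Remark 2 (Fixed Clusters and Energy).** Fixed clusters suffice in (L). Round $N$ down to a multiple of $N_t$, and split each group into fixed blocks of size $N_t$. Assign the parts of the pattern to distinct random blocks, and to random members within them. Each member still holds each position with probability $1/N$, which is all the proof needs. Every BS is active with probability $O(\lambda)$, so any fixed positive grid power budget is eventually met in (L).

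## V. Stability Analysis of Other Loads and Policies

### A. Randomized BS-DTX Control

In the randomized policy of [1], backlogged BSs transmit independently with probability $p_{tx}$. The analysis there uses the *dominant network*, in which BSs with empty queues do the same with dummy packets.

**Lemma 5 (Randomized Policy).** Optimize over $p_{tx}$ and over fixed clusterings. In (L) and (M), the dominant network has stability exponent $\Theta(N_t/\lambda)$. For fixed $\lambda\in(0,1)$ and $N_t\to\infty$, the exponent is $\Theta(N_t)$, with or without dummy packets.

*Proof:* See Appendix F. ∎

### B. Loads Above One Half

**Theorem 2 (Loss of the Logarithmic Gain).** Under Assumptions 1 and 2, for fixed $\lambda\in(1/2,1)$ and $N_t\to\infty$, we have $\mathcal E^*=\Theta(N_t)$.

*Proof:* See Appendix F. ∎

### C. CSI-Aware BS-DTX Control

Let $\mathcal E^{\rm csi}$ be the optimal exponent when the active set may also depend on all current channels.

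**Theorem 3 (Cost of the Two-Timescale Constraint).** Under Assumptions 1 and 2, for $N_t=1$ and $\lambda\to0$,

$$\mathcal E^{\rm csi}=(2+o(1))\frac{\log^2(1/\lambda)}{\lambda\log(1+\delta)}.$$

*Proof:* See Appendix G. ∎

## VI. Results and Discussions

### A. Gain over Randomized Control

Fix $\lambda<1/2$. By Theorem 1, the number of antennas needed to reach an unstable fraction $\varepsilon\to0$ is

$$(1+o(1))\,\frac{\lambda\min\{1,\delta\}}{2(1-\lambda)}\cdot\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

The randomized policy needs $\Theta(\log(1/\varepsilon))$ antennas. For fixed $\lambda>1/2$, that order is optimal among two-timescale policies.

### B. Effect of State Information and BS Coordination

Algorithm 1 never reads a queue length, so queue information does not improve the leading term in (L) or (M). In (M) with $\delta\le1$, the pattern in Appendix A has only singleton clusters, so zero-forcing is unnecessary to first order. By contrast, Theorem 3 shows that current CSI changes the order of the exponent.

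### C. Effect of Noise and Scope

A noise-to-power ratio $\nu$ adds $\nu r_x^\alpha$ to the sum in (2). The converses remain valid. If $\nu(\sqrt n\log n)^\alpha\to0$, this term is $o(1)$ on all admitted links, and the proof of Theorem 1 still applies. We do not claim the theorem at fixed positive noise, where long links can fail without any interference.

The results are asymptotic, and the error terms proved here decay slowly. We do not treat $\lambda=1/2$, or the light-load exponent of the randomized policy without dummy packets.

## VII. Summary

In the noise-free Poisson downlink with one uniform MS per cell, optimal two-timescale BS-DTX has stability exponent $(2+o(1))n\log n$ in regimes (L) and (M). This exceeds the exponent of the dominant network of [1] by a factor $\Theta(\log n)$. For large arrays, the gain disappears above load $1/2$. For one antenna and light load, removing the two-timescale constraint yields one further logarithm.

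## Appendix A: Proof of Lemma 1

By (3), a pattern of size $k$ has value at most $ke^{CN_t-c(k-1)}$. This is below one for $k>C'N_t$, with $C'$ locally uniform in $\delta$. A single cluster of size $N_t$ has value $N_t$. Attainment, continuity and $N_t\le S\le C'N_t$ follow.

Put $\kappa=\max\{1,1/\delta\}$ and fix $\eta>0$. If $(1+\eta)\kappa N_t\le k\le C'N_t$ and $1\le m\le N_t$, then

$$\delta(k-m)-(N_t-m+1)\ge\eta N_t-1.$$

By Chebyshev's inequality, each success probability is $O(1/N_t)$, so the value is $O(1)$. Smaller patterns have value at most $(1+\eta)\kappa N_t$. Hence $\limsup S/N_t\le\kappa$.

For $\delta>1$, one full cluster attains this bound. For $\delta\le1$, take $\lfloor(N_t-N_t^{2/3})/\delta\rfloor$ singletons. Each succeeds with probability $1-o(1)$, again by Chebyshev's inequality. ∎

## Appendix B: Proof of Lemma 2

In polar coordinates $(\rho,\varphi)$, consider the sectors $|\varphi-2\pi i/k|\le\pi/(4k)$, $1\le i\le k$. Within sector $i$, define

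$$A_i=\{R\le\rho\le R(1+\theta/k^2)\},\qquad U_i=\{\theta R/2\le\rho\le\theta R\}.$$

Their areas satisfy $|A_i|\ge\theta K/k^3$ and $|U_i|\ge\theta^2K/(2k)$. Let $F$ be the event that:

1. Each $A_i$ contains exactly one BS $x_i$, and $\mathbb D(0,2R)$ contains no other BS.
2. Every unit lattice square contained in $\{2R\le\rho\le4R\}$ contains a BS.
3. The MS of $x_i$ lies in $U_i$ for every $i$.

There are between $K$ and $12\pi K$ squares in condition 2, and they supply the outer BSs. Conditions 1 and 2 have joint probability at least $e^{-CK}(\theta K/k^3)^k$. Assume that they hold.

We first show that $U_i\subset V_{x_i}$. Let $\hat x_j$ be the radial projection of $x_j$ onto the circle of radius $R$. For $u\in U_i$ and $j\ne i$,

$$|u-\hat x_j|^2-|u-\hat x_i|^2\ge\theta R^2\Big(\cos\frac{\pi}{2k}-\cos\frac{3\pi}{2k}\Big)\ge\frac{4\theta R^2}{k^2}.$$

The two distances sum to at most $3R$, so they differ by more than $\theta R/k^2$. Also $|u-x_j|\ge|u-\hat x_j|$ and $|u-x_i|\le|u-\hat x_i|+\theta R/k^2$. Thus $x_i$ is closer to $u$ than $x_j$ is. Every non-ring BS is at distance at least $(2-\theta)R>(1+2\theta)R\ge|u-x_i|$.

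Next, each point of the circle of radius $3R$ is within $\sqrt2$ of a BS from condition 2, so it lies in no ring cell. By convexity, the ring cells lie in $\mathbb D(0,3R)$. Their areas sum to at most $9\pi K$, and the arithmetic–geometric mean inequality gives

$$\Pr[\text{condition 3}\mid\Phi]=\prod_i\frac{|U_i|}{|V_{x_i}|}\ge\Big(\frac{\theta^2}{18\pi}\Big)^k.$$

On $F$, every distance from a ring MS to a ring BS lies in $[(1-\theta)R,(1+2\theta)R]$. Its distance to an outer BS is at most $(4+\theta)R$. This gives the bounds on the gains.

Finally, BSs outside $\mathbb D(0,8R)$ cannot affect the ring cells. Generate each MS from its cell and an independent mark of its BS. Then $F$ depends only on the marked process in that disc, which proves independence. ∎

## Appendix C: Proof of Lemma 3

We cover the heavy BSs by polylogarithmically many squares, and show that within each square they form four nearly concave chains.

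**Step 1: Counting chains.** Consider an axis-parallel square of side $s$ and one of the four coordinate directions. Call a finite subset $T$ of the square a *chain* if each $x\in T$ lies on the boundary of an open disc with these properties: its radius is $10s$, it avoids $T$, and its center, seen from $x$, is within angle $\pi/4$ of the chosen direction. We claim that

$$\mathbb E[\#\{k\text{-point chains of }\Phi\text{ in the square}\}]\le(Cs^2/k^3)^k.\tag{5}$$

The expectation equals the volume of the set of unordered chains, which scales as $s^{2k}$. So take the square $[0,1]^2$ and the upward direction. For $x,x'\in T$, write $x'-x=(a,h)$. The disc at $x$ gives

$$h\le t_xa+(a^2+h^2)/10$$

for some $t_x\in[-1,1]$ that does not depend on $x'$. Since $|a|,|h|\le1$, this implies $h\le2|a|$. Exchanging the points gives $|h|\le2|a|$. Consequently $h\le t_xa+a^2/2$.

Apply the area-preserving map $(\xi,v)\mapsto(\xi,v-\xi^2/2)$. The new vertical difference is at most $(t_x-\xi)a$, where $\xi$ is the abscissa of $x$. Every image point therefore has an upper supporting line with slope in $[-2,1]$. After sorting by abscissa, the slopes between consecutive points are nonincreasing and lie in $[-2,1]$.

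Parametrize the image by its first point, its horizontal gaps $d_1,\dots,d_{k-1}$, and these slopes. The Jacobian is $\prod_i d_i$, so the volume is at most

$$\frac{3^{k-1}}{(k-1)!}\int_{d_i\ge0,\ \sum d_i\le1}\prod_i d_i\;\mathrm d\mathbf d=\frac{3^{k-1}}{(k-1)!\,(2k-2)!}\le(C/k^3)^k.$$

This proves (5).

**Step 2: Three regularity events.** Put

$$\ell=\log N,\quad m=\Big\lfloor\frac N{2\ell^2}\Big\rfloor,\quad\rho_0=\frac{\sqrt m}{\ell},\quad a_0=\frac{\rho_0}{\ell^2},\quad D=\mathbb D(0,N^4).$$

Call a half-open dyadic square in $2D$ *dense* if its side is at most $2\rho_0$ and it contains at least $m/9$ BSs. Consider the following events.

- **(G1)** Every disc with center in $D$ and radius $\rho\ge\sqrt N$ contains at most $16\ell^2\rho^2$ BSs.
- **(G2)** Fewer than $\ell^{11}$ squares of the grid of side $a_0/2$ inside $2D$ are empty.
- **(G3)** No dense square has side below $e^{-\ell^5}$, and there are at most $C\ell^{10}$ dense squares.

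We use the bound $\Pr[\mathrm{Poisson}(\mu)\ge t]\le(e\mu/t)^t$ for $t\ge\mu$.

Each disc in (G1) lies in a disc $\mathbb D(z,2^i\sqrt N)$ with $z\in\sqrt N\mathbb Z^2\cap2D$, $i\ge0$ and $2^i\sqrt N\le4\rho$. The latter contains more than $4^iN\ell^2$ BSs with probability at most $e^{-4^iN\ell^2}$. Summing over $z$ and $i$ shows that (G1) fails with probability at most $e^{-N\ell^2/2}$.

Since $a_0^2\ge N/(3\ell^8)$, (G2) fails with probability at most $(CN^8e^{-a_0^2/4})^{\ell^{11}}\le e^{-cN\ell^3}$.

There are at most $CN^8\sigma^{-2}$ dyadic squares of side $\sigma\le2\rho_0$ in $2D$. Each is dense, independently of the others, with probability at most $(9e\sigma^2/m)^{m/9}\le e^{-m}$. Summing the first of these bounds over all squares with $\sigma<e^{-\ell^5}$ gives at most $e^{-cN\ell^3}$. At each of the $O(\ell^5)$ remaining scales, the probability of at least $\ell^5$ dense squares is at most

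$$\big(CN^8e^{2\ell^5}e^{-m}\big)^{\ell^5}\le e^{-cN\ell^3}.$$

Thus (G1)–(G3) hold except with probability $e^{-cN\ell^2}$, which is negligible. Assume them from now on.

**Step 3: Heavy links are long at their own scale.** For $x\in\Phi\cap D$, let $\rho_x$ be the smaller of $\rho_0$ and the distance from $x$ to its $m$-th nearest other BS. The BSs closer than $\rho_x$ contribute at most $m$ to $W_x$. For the rest, apply (1) and (G1) in $\mathbb D(x,\sqrt N)$ and in the dyadic annuli outside it. Since $\rho_x\le\sqrt N$,

$$W_x\le m+C\ell^2N(r_x/\rho_x)^\alpha\sum_{i\ge0}2^{(2-\alpha)i}.$$

If $x$ is heavy, it follows that $(r_x/\rho_x)^\alpha\ge c\ell^{-4}$. As $\alpha>2$, we obtain $r_x\ge\rho_x/\ell^2$ for large $N$.

Assign to each heavy $x\in D$ the dyadic square $Z_x\ni x$ with side $s_x\in(\rho_x/(2\ell^3),\rho_x/\ell^3]$. Then $r_x\ge10s_x$ and $s_x\le\sqrt N$.

**Step 4: Few squares are assigned.** Suppose that $\rho_x=\rho_0$. Then $r_x\ge a_0$, so an empty open disc of radius $a_0$ touches $x$. Hence $x$ is within $2a_0$ of an empty square from (G2). Each empty square accounts for $O(\ell^2)$ squares $Z_x$.

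Suppose instead that $\rho_x<\rho_0$. Let $\sigma\in[\rho_x,2\rho_x)$ be a power of two. The $3\times3$ block of dyadic squares of side $\sigma$ around $x$ contains at least $m$ BSs, so one of its squares is dense. As $\sigma/(4\ell^3)<s_x\le\sigma/\ell^3$, each dense square accounts for $O(\ell^6)$ squares $Z_x$.

There are therefore $O(\ell^{16})$ distinct assigned squares. All belong to the deterministic family $\mathcal Z$ of dyadic squares that meet $D$ and have side in $[e^{-2\ell^5},\sqrt N]$. We have $|\mathcal Z|\le e^{5\ell^5}$.

**Step 5: Union bound.** Take $N$ heavy BSs in $D$. Classify them by $Z_x$ and by the coordinate direction nearest to $u_x-x$. The open disc with center $u_x$ and radius $r_x\ge10s_x$ contains no BS, so each class is a chain. We obtain $j\le\ell^{17}$ disjoint chains with sizes $k_1+\dots+k_j=N$.

Fix the squares, directions and sizes. The factorial moment measures of $\Phi$ are Lebesgue measures, so the expected number of such disjoint tuples is the product of the expectations in (5). By convexity of $t\log t$, this is at most

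$$\prod_i(CN/k_i^3)^{k_i}\le(Cj^3/N^2)^N.$$

For each $j$, there are at most $(4N|\mathcal Z|)^j=e^{o(N)}$ choices of squares, directions and sizes. Summing over $j\le\ell^{17}$ proves the lemma. Every event estimated here depends on $\Phi$ alone, so the placement of the MSs is immaterial. ∎

## Appendix D: Proof of Lemma 4

Place the typical BS at the origin. The other BSs form a PPP. If $r_x>R$, an empty disc of radius $R$ touches the origin. It contains the interior of one of six fixed sectors with radius $R$ and angle $\pi/3$. This proves the first bound.

If $r_x\le R$, then (1) gives $W_x\le Y=\sum_yf(y)$, where $f(y)=\min\{1,(2R/|y|)^\alpha\}$. We have $\mathbb Ee^Y=\exp\int(e^f-1)\le e^{C_1R^2}$. Hence

$$\Pr[W_x>w]\le6e^{-\pi R^2/6}+e^{C_1R^2-w}.$$

Take $R^2=w/(2C_1)$. ∎

## Appendix E: Proof of Theorem 1 and Corollary 1

**Converse.** Fix $\eta>0$. By Lemma 1, we can fix $\theta$ so that $S'=S(N_t,\gamma_\theta\delta)$ is eventually at most $(1+\eta)S$. Apply Lemma 2 with

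$$k=\lfloor(1+\eta-\lambda)S'/\lambda\rfloor+1,\qquad K=Mk,$$

where $M$ is a large constant integer. Note that $N_t\le k\le(1+O(\eta))n$.

Work on $F$, and condition on the past and on the action in one slot. Let $X$ and $Y$ be the expected numbers of ring and outer deliveries. Let $j$ and $a$ be the numbers of active ring and outer BSs, so that $Y\le a\le K$.

The clusters induce a pattern on the active ring BSs. Removing all other BSs, and lowering the gains within the ring to $\gamma_\theta$, can only increase (2). Therefore $X\le S'$. If $a>\eta K$, then (3) also gives

$$X\le je^{CN_t-c(j-1+a)}\le Ce^{CN_t-c\eta Mk}\le\eta$$

for $M$ large. As $S'\ge1$, both cases $a\le\eta K$ and $a>\eta K$ yield

$$X/S'+Y/K\le1+\eta.\tag{6}$$

If all $k+K$ queues were stable, averaging (6) over time would give $k\lambda/S'+\lambda\le1+\eta$. This contradicts the choice of $k$. So $F$ forces an unstable queue under every policy, at load $\lambda$ and at every larger load.

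Place translates of $F$ on a square lattice of spacing $17R$. Then

$$\varepsilon(\Omega)\ge\Pr[F]/(289K)\ge e^{-2k\log k-O(k)}.$$

Letting $\eta\to0$ gives $\mathcal E^*\le(2+o(1))n\log n$.

**Achievability.** Run Algorithm 1. An admitted light BS sees mean interference at most

$$\frac{pN}{\log^2N}\le\frac{2\lambda N}{\eta\log^2N}=o(N_t).\tag{7}$$

By (4), its service probability is $\beta p(1-o(1))>\lambda$.

Now let $x$ be an admitted heavy BS. A square of side $N^2/2$ meets at most one group, so it contains at most $k$ active BSs in a heavy slot. All other groups are farther than $N^2$ from $x$. Summing (1) over a grid of such squares bounds their mean interference by

$$Ck(r_x/N^2)^\alpha\le C/N.\tag{8}$$

Gains within the group are at most one, and placeholders can only increase (2). The density of $\Gamma_a$ is at most one for $a\ge1$, so the interference in (8) reduces each success probability by at most $C/N$. BS $x$ holds each pattern position with probability $1/N$, and $k=O(S)$. Since $1-\beta\ge(1-3\eta)(1-\lambda)$, its service probability is at least

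$$(1-\beta)(1-o(1))\frac SN\ge(1-o(1))\frac{1-3\eta}{1-4\eta}\,\lambda>\lambda.$$

These estimates are uniform over admitted BSs. Given the positions, each queue has i.i.d. service indicators that are independent of its arrivals. Every admitted queue is therefore a positive recurrent, aperiodic birth–death chain.

It remains to count silenced BSs. A group with at least $N$ members has $N$ members within distance $N^3$ of each of its BSs. Let $P$ be the number of BSs in the unit square. By Lemmas 3 and 4, the expected number of silenced BSs there is at most

$$6e^{-\pi N\log^2N/6}+N^2e^{-2N\log N+CN\log\log N}+\mathbb E[P;\,P>N^2]\le e^{-(2-o(1))N\log N}.$$

The admission rule is translation covariant, so this bounds $\varepsilon(\Omega)$. Letting $\eta\to0$ proves Theorem 1.

**Corollary 1.** Take $\lambda=2bS\log\log B/\log B$ with $b>0$ fixed. Then $2n\log n=(1/b+o(1))\log B$.

If $b<1$ and $\eta$ is small, the expected number of silenced BSs in the square tends to zero. If $b>1$ and $\eta$ is small, then $\Pr[F]\ge B^{-b'}$ for some $b'<1$. The square contains $B^{1-o(1)}$ independent translates of $F$, so one of them occurs with probability tending to one. ∎

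## Appendix F: Proof of Lemma 5 and Theorem 2

**Lemma 5, achievability.** Use singleton clusters and $p_{tx}=2\lambda/(1+\lambda)$. If $W_x\le c_1N_t/\lambda$ with $c_1$ small, (4) bounds the failure probability by $(1-\lambda)/4$, whatever the past. A backlogged queue is then served with conditional probability at least $p_{tx}(3+\lambda)/4>\lambda$, so it is dominated by a stable birth–death queue. By Lemma 4, the unstable fraction is at most $7e^{-cN_t/\lambda}$.

**Lemma 5, converse.** If $p_{tx}<\lambda$, every queue is unstable. Otherwise apply Lemma 2 with $k=2$ and $\theta=1/4$. With dummy packets, outer BSs transmit independently with probability $q=p_{tx}$. Without them, count only those that received a packet in the previous slot, which gives $q=\lambda p_{tx}$. Averaging (3) bounds the delivery probability of a ring BS by

$$p_{tx}\,e^{CN_t-cqK}.$$

Take $K=\lceil MN_t/\lambda\rceil$ in the first case and $K=\lceil MN_t/\lambda^2\rceil$ in the second. With $z=p_{tx}/\lambda\ge1$, the bound is at most $\lambda ze^{(C-cMz)N_t}\le\lambda/2$ for $M$ large. The unstable fraction is thus at least $\Pr[F]/(289K)\ge e^{-CK}$.

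**Theorem 2.** Achievability follows from Lemma 5. For the converse, fix $0<\eta<2\lambda-1$ and use Lemma 2 with $k=2$, $\theta=1/4$ and $K=MN_t$. Let $X$ now count the expected deliveries of one ring BS. Always $X\le1$. For $M$ large, (3) gives $X\le\eta$ whenever more than $\eta K$ outer BSs are active. Thus $X+Y/K\le1+\eta<2\lambda$, and one of these $K+1$ queues is unstable. Hence $\varepsilon(\Omega)\ge e^{-CN_t}$. ∎

## Appendix G: Proof of Theorem 3

Put $n'=\log(1/\lambda)/(\lambda\log(1+\delta))$. We must show that $\mathcal E^{\rm csi}=(2+o(1))n'\log n'$. All fading powers $h_{yx}$, including the direct ones, are now independent unit exponentials.

**Converse.** Use Lemma 2 with

$$K=k=\Big\lceil\frac{(1+\eta)\log(1/\lambda)}{\lambda\log(1+\gamma_\theta\delta)}\Big\rceil.$$

If a set $T$ of $j$ ring BSs all succeed, then $h_{xx}\ge\gamma_\theta\delta\sum_{y\in T\setminus x}h_{yx}$ for every $x\in T$. The probability that such a set exists is at most $k^j(1+\gamma_\theta\delta)^{-j(j-1)}$. The expected number of ring deliveries per slot is therefore at most

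$$\frac{\log k}{\log(1+\gamma_\theta\delta)}+O(1)<k\lambda.$$

This logarithmic bound on the number of active links is due to Ebrahimi and Khandani [12]. It shows that $F$ forces an unstable queue. Conclude as in Appendix E, and let $\eta,\theta\to0$.

**A selection estimate.** The lower bounds of [12] match their upper bound in the limits of small and large threshold. We need the following statement at a fixed threshold, and prove it by a truncated second moment argument.

*Let $k=\lfloor(1-\eta)\log N/\log(1+\delta)\rfloor$. With probability $1-o(1)$, an $N\times N$ matrix of independent unit exponentials has a $k$-set $T$ such that*

$$h_{xx}\ge1+\delta\sum_{y\in T\setminus x}h_{yx}\quad\text{for all }x\in T.\tag{9}$$

Set $b=1/(1+\delta)$ and $I=\log(1+\delta)-\delta b>0$. Choose $0<\zeta<b$ with $\zeta\log(1+\delta)\le I$ and $4\delta\zeta\le\eta\log(1+\delta)$. The number of indices with $h_{xx}\ge1+\delta(b+\zeta)k$ is binomial with mean at least $e^{k(I+3\delta\zeta)-1}$. With probability $1-o(1)$, we can retain $N'=\lceil e^{k(I+2\delta\zeta)}\rceil$ of them. Condition on the diagonal.

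For a set $U$ of retained indices, define

$$L_U=\prod_{x,y\in U,\ x\ne y}(1+\delta)e^{-\delta h_{yx}}.$$

For a $k$-set $T$, let $G_T$ be the event that both of the following hold:

- Every sum in (9) is at most $(b+\zeta)k$.
- Every $U\subset T$ of size $s\ge\zeta k$ has off-diagonal sum at least $(b-\zeta)s(s-1)$.

The event $G_T$ implies (9). Under the measure with density $L_T$, the off-diagonal entries in $T$ are independent exponentials of mean $b$. Chernoff's bound gives

$$\mathbb E[L_T\mathbf 1_{G_T}]\ge1-ke^{-ck}-2^ke^{-ck^2}\to1.$$

On $G_T$, every $s$-subset $U$ of $T$ satisfies $L_U\le e^{sk(I+\delta\zeta)}$. For $s\ge\zeta k$, this follows from the second condition. For $s<\zeta k$, use $L_U\le(1+\delta)^{s^2}$.

Let $Z$ be the average of $L_T\mathbf 1_{G_T}$ over all $k$-sets of retained indices. The ratio $L_TL_{T'}/L_{T\cap T'}$ has mean one, and the fraction of pairs with $|T\cap T'|=s$ is at most $(k^2/N')^s$. Hence

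$$\mathbb EZ^2\le\sum_{s\ge0}\big(k^2e^{-k\delta\zeta}\big)^s\to1.$$

Since $\mathbb EZ\to1$, we have $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. This proves the estimate.

**Achievability.** Run Algorithm 1 with $N=\lfloor(1-4\eta)n'\rfloor$, and change Step 4 as follows. Each group completes its fading matrix with fresh unit exponentials for the placeholders. It then activates the real members of a uniformly chosen $k$-set satisfying (9), if one exists. By exchangeability, each member is selected with probability $(1-o(1))k/N$.

Since all gains $g_{yx}$ are at most one, a selected BS succeeds whenever the interference from other groups is at most $1/\delta$. That interference is independent of the matrix of its own group. Its mean obeys (8), because the selections do not use channels between groups. The heavy service probability is thus at least

$$(1-\beta)(1-o(1))\frac kN=(1+o(1))\frac{(1-\eta)^2}{1-4\eta}\,\lambda>\lambda.$$

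For light BSs, (7) still holds because $\lambda N=O(\log N)$. The silenced fraction is again at most $e^{-(2-o(1))N\log N}$. Let $\eta\to0$. ∎

## References

[1] Y. Cui, V. K. N. Lau and Y. Wu, "Delay-aware BS discontinuous transmission control and user scheduling for energy harvesting downlink coordinated MIMO systems," arXiv:1204.0199, 2012.

[2] Y. Zhong, M. Haenggi, T. Q. S. Quek and W. Zhang, "On the stability of static Poisson networks under random access," *IEEE Trans. Commun.*, vol. 64, no. 7, pp. 2985–2998, 2016.

[3] H. H. Yang and T. Q. S. Quek, "SIR coverage analysis in cellular networks with temporal traffic: A stochastic geometry approach," arXiv:1801.09888, 2018.

[4] K. Huang and J. G. Andrews, "An analytical framework for multicell cooperation via stochastic geometry and large deviations," *IEEE Trans. Inf. Theory*, 2013.

[5] R. Vaze and S. K. Iyer, "Capacity of cellular wireless network," arXiv:1704.05186, 2017.

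[6] S. Y. Jung, H.-K. Lee and S.-L. Kim, "Worst-case user analysis in Poisson Voronoi cells," arXiv:1304.3994, 2013.

[7] K. Feng, F. Baccelli and C. Rosenberg, "Performance guarantees of cellular networks with hardcore regulation and scheduling," arXiv:2602.01802, 2026.

[8] P. Valtr, "Probability that $n$ random points are in convex position," *Discrete Comput. Geom.*, 1995.

[9] H. J. Hilhorst, "Asymptotic statistics of the $n$-sided planar Poisson–Voronoi cell: I. Exact results," *J. Stat. Mech.*, 2005.

[10] G. Bonnet, P. Calka and M. Reitzner, "Cells with many facets in a Poisson hyperplane tessellation," arXiv:1608.07979, 2016.

[11] M. Haenggi, "User point processes in cellular networks," *IEEE Wireless Commun. Lett.*, 2017.

[12] M. Ebrahimi and A. K. Khandani, "Rate-constrained wireless networks with fading channels: Interference-limited and noise-limited regimes," arXiv:0710.5194, 2007.
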